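\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Sr}{\mathbb{S}}
\newcommand{\Cr}{\mathbb{C}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\toD}{\overset{d}{\to}}

\title{Efficiency of counting experiments:\\ a short proof via censoring and signal injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search for a new particle often fits a background model outside a signal region and compares its prediction with the number of events inside. Chakravarti, Kania, Behnke, Kuusela and Wasserman showed that this counting experiment estimates the signal strength efficiently when the signal shape is unknown, and that it yields an asymptotically valid test. Their argument projects the score onto a nuisance tangent space and then invokes a general theorem on efficient score equations. We give a proof that needs neither step. Once the signal region is collapsed to a point, the estimator is an ordinary parametric maximum likelihood estimator. Since adding events to the signal region never leaves the model, each coordinate of its influence function is a linear combination of three explicit scores, and efficiency follows. The same argument covers known and parametric backgrounds, signals that vanish on part of the signal region, and the null hypothesis.
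\end{abstract}

\section{Introduction}

Most events recorded at a collider come from known processes, which form the background. A new particle would add a small excess in a limited range of invariant mass, the signal region. The rest of the spectrum, the control region, contains only background. A counting experiment fits the background there and measures the excess by the total count in the signal region.

This procedure discards the positions of the events within the signal region. \citet{CKBKW} showed that nothing is lost asymptotically if the background is parametric and the signal shape is unrestricted. This is the main theoretical result of their paper (Lemma~2, with Lemma~1 for a known background). They compute the scores of the mixture, describe the nuisance tangent space, project onto it, and recognize the residual as the gradient of a censored likelihood. They then apply a theorem on efficient score equations, which they state without proof.

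This note contributes the following.
\begin{enumerate}
\item {\bf Efficiency Without Projection:} The nuisance tangent space, the projection and the efficient score theorem are replaced by one identity, equation~\eqref{eq:three}, which splits a function into its positive and negative parts. The remaining ingredient, the expansion of a parametric maximum likelihood estimator (MLE), is proved in full.
\item {\bf Every Signal, Including None:} The proof never divides by the signal density or the signal strength. The null hypothesis and signals with smaller support therefore need no separate treatment.
\item {\bf Verified Conditions:} As a complement to the proof, we check the regularity conditions, including consistency, for Bernstein polynomial backgrounds.
\end{enumerate}

\subsection{Related work}

{\bf Signal detection:} The model, estimator, test and theorem are those of \citet{CKBKW}, as is the observation that the efficient score is a censored score. Theirs is the only earlier proof we know for a parametric background. \citet{BA} study the complementary problem of a known signal and an unknown background.

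{\bf Proportions and truncated samples:} For a uniform background, the problem is that of estimating the proportion of true null hypotheses in multiple testing. There, \citet{NM} found the efficient influence function by projection and noted that counting on the zero set of the signal is efficient. Fitting on one part of the sample space and extrapolating to the rest is also classical in population size estimation \citep{San}.

{\bf Efficiency theory:} It is standard that one can prove efficiency by locating an influence function in the tangent space \citep[Section~25.3]{vdV}. Our injection paths are the contamination paths of robust statistics \citep{Hampel}, confined to the signal region. They are one-sided; information bounds for such paths are studied by \citet{vdV89}. The expansion in Lemma~\ref{lem:mle} follows the classical argument for estimating equations \citep[Section~5.3]{vdV}. What we add is the use of these devices to shorten the proof for this model.

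\section{Methods}

\subsection{Signal detection via censoring}

Partition the sample space into a signal region $\Sr$ and a control region $\Cr$. We observe an i.i.d.\ sample $M_1,\dots,M_n$ from a density of the form
\begin{equation}\label{eq:model}
(1-\lambda)\, b_\gamma+\lambda\, s .
\end{equation}
Here $\lambda\in[0,1)$ is the signal strength, the background densities $b_\gamma$ are indexed by an open subset of $\mathbb{R}^K$, and $s$ is any density that vanishes on $\Cr$. Let $\theta=(\lambda,\gamma)$. The true values are $\theta_0=(\lambda_0,\gamma_0)$ and $s_0$, and the true density is $f$. Capital letters denote the corresponding distributions, $F_n$ is the empirical distribution, and $F\varphi=\int\varphi\,dF$.

Throughout, $0<F(\Sr)<1$. The upper bound is the condition $B_{\gamma_0}(\Cr)>0$ of \citet{CKBKW}. The lower bound says only that events can fall in $\Sr$.

Suppose first that the background is known, so that $K=0$. Since $F(\Cr)=(1-\lambda_0)B(\Cr)$, the natural estimator and test statistic are
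\begin{equation}\label{eq:known}
\hat\lambda=1-\frac{F_n(\Cr)}{B(\Cr)},\qquad
T_n=\sqrt n\,\frac{F_n(\Sr)-B(\Sr)}{\sqrt{F_n(\Sr)F_n(\Cr)}} .
\end{equation}
For general $K$, the censored MLE $\hat\theta=(\hat\lambda,\hat\gamma)$ maximizes $F_n\ell_\theta$, where
\begin{equation}\label{eq:ell}
\ell_\theta=I_\Sr\log\{1-(1-\lambda)B_\gamma(\Cr)\}+I_\Cr\log\{(1-\lambda)b_\gamma\}.
\end{equation}
As in \eqref{eq:known}, the estimate $\hat\lambda$ may be negative, so $\lambda=0$ is an interior point for the maximization. Write
\[
g_\theta=\nabla_\theta\ell_\theta,\qquad g=g_{\theta_0},\qquad V=F[gg^T],\qquad
\hat V=F_n[g_{\hat\theta}g_{\hat\theta}^T],\qquad \hat H=F_n\nabla^2\ell_{\hat\theta}.
\]

We use the following conditions on a ball $U$ around $\theta_0$. Differentiable paths and efficiency are defined in Appendix~\ref{app:def}.
\begin{itemize}
\item[(A1)] For $F$-almost every $m$, the map $\theta\mapsto\ell_\theta(m)$ is differentiable on $U$. For each $v\in\mathbb{R}^K$, the \emph{background path} $t\mapsto(1-\lambda_0)b_{\gamma_0+tv}+\lambda_0s_0$ is differentiable.
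\item[(A2)] The class $\{g_\theta:\theta\in U\}$ is $F$-Donsker. At $\theta_0$, the map $\theta\mapsto g_\theta$ is continuous in $L_2(F)$, and $\theta\mapsto Fg_\theta$ has a nonsingular derivative $-J$.
\item[(A3)] The estimator $\hat\theta$ is consistent.
\end{itemize}
Condition (A1) says that the scores used by \citet{CKBKW} exist. Conditions (A2) and (A3) are the hypotheses of their Theorem~1, from which they deduce their Lemma~2; we read their nonsingular derivative in the usual way, as that of the expected score. Their standard error also involves the empirical Hessian $\hat H$, whose convergence they use without stating a condition. For that purpose alone we state the usual one:
\begin{itemize}
\item[(A4)] For $F$-almost every $m$, the Hessian $\nabla^2\ell_\theta(m)$ is continuous on $U$, and\\ $F\sup_{\theta\in U}\|\nabla^2\ell_\theta\|<\infty$.
\end{itemize}

\begin{theorem}\label{thm:main}
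Let $\lambda_0\in[0,1)$, let $s_0$ be any density that vanishes on $\Cr$, and assume (A1)--(A3).
\begin{itemize}
\item[(a)] The censored MLE $\hat\theta$ is efficient, and the efficient influence function is $V^{-1}g$.
\item[(b)] Let $\hat\tau^2=[\hat V^\dagger]_{\lambda\lambda}$ or, under (A4), $\hat\tau^2=[\hat H^\dagger\hat V\hat H^\dagger]_{\lambda\lambda}$, where $\dagger$ denotes the pseudoinverse. Then $\sqrt n(\hat\lambda-\lambda_0)/\hat\tau\toD\Normal(0,1)$. The rejection probability of the test $I(\sqrt n\,\hat\lambda/\hat\tau>z_{1-\alpha})$ tends to $\alpha$ if $\lambda_0=0$ and to $1$ if $\lambda_0>0$.
\item[(c)] If the background is known, (A1)--(A4) hold automatically, and the estimator and test statistic are those in \eqref{eq:known}.
\end{itemize}
\end{theorem}

Parts (a) and (b) contain Lemma~2 of \citet{CKBKW}, whose standard error is the second choice of $\hat\tau$. Part (c) then gives their Lemma~1. The proof is in Appendix~\ref{app:proof}. Its idea is that extra events in $\Sr$, of any shape, are just more signal. Hence every centered function that is constant on $\Cr$ is a difference of two scores. The censored score differs from a background score by such a function.

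\subsection{The choice of paths}

Efficiency is defined relative to a collection of paths. Theorem~\ref{thm:main} allows every differentiable path in the model along which $\theta$ has a derivative. \citet{CKBKW} perturb the signal only through $s_0(1+tk)$. The next result, proved in Appendix~\ref{app:paths}, compares the two choices.

\begin{proposition}\label{prop:paths}
Let $\lambda_0>0$, and allow only paths that move $\theta$ linearly and replace $s_0$ by $s_0(1+tk)$, with $k$ bounded and $\int ks_0=0$. If $s_0>0$ holds $F$-almost everywhere on $\Sr$, then Theorem~\ref{thm:main}(a) remains true for these paths. Without this positivity it can fail.
\end{proposition}

Thus an efficiency statement for arbitrary signals has to allow paths that add signal where there was none.

\section{Example: series backgrounds}

The experiments of \citet{CKBKW} use Bernstein polynomials. After rescaling, these are densities that are linearly independent on any set of positive length. The following result, proved in Appendix~\ref{app:series}, therefore applies to them.

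\begin{proposition}\label{prop:series}
Let $b_\gamma=\sum_{k=1}^{K+1}\gamma_k\phi_k$, where the weights are positive and sum to one, and the $\phi_k$ are densities that are linearly independent in $L_1(\Cr)$. Then (A1)--(A4) hold for every $\lambda_0\in[0,1)$ and every signal.
\end{proposition}

\section{Discussion}

The proof uses two properties of the signal. It vanishes on the control region, so the censored data follow a parametric model. It is otherwise unrestricted, so no regular estimator can improve on the parametric bound for the censored data. Shape constraints on the signal can destroy the second property, and the positions of events within $\Sr$ may then carry information.

The dimension of the observations plays no role, so the theorem also applies to a multivariate protected variable. Like the original result, it concerns a correctly specified background family and a fixed signal region. It does not account for errors made in estimating a decorrelation map before the test.

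\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proof of the theorem}\label{app:proof}

\subsection{Efficient estimators}\label{app:def}

We use the definitions of \citet[Section~25.3]{vdV}, as do \citet{CKBKW}. Densities $p_t$, defined for small $t\ge0$, form a \emph{differentiable path} with \emph{score} $u$ if
\[
(\sqrt{p_t}-\sqrt{p_0})/t\to\tfrac12u\sqrt{p_0}\quad\text{in $L_2$ as }t\downarrow0 .
\]
A subsequence then converges almost everywhere. Hence $u=\partial_t\log p_t|_{t=0}$ at $P_0$-almost every point where this derivative exists.

\begin{definition}\label{def:eff}
Consider all differentiable paths in the model \eqref{eq:model} that start at $f$ and whose parameter satisfies $\theta_t=\theta_0+th+o(t)$ for some $h$. A vector function $\psi$ is the \emph{efficient influence function} if
\begin{itemize}
\item[(i)] its coordinates lie in the closed linear span of the scores in $L_2(F)$, and
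\item[(ii)] $F[\psi u]=h$ for every such path, where $u$ is its score.
\end{itemize}
An estimator $\hat\theta$ is \emph{efficient} if, for this $\psi$ and every such path,
\begin{itemize}
\item[(iii)] $\sqrt n(\hat\theta-\theta_{1/\sqrt n})\toD\Normal(0,F[\psi\psi^T])$ when sampling from $p_{1/\sqrt n}$.
\end{itemize}
\end{definition}

We need two textbook facts. Neither concerns efficiency or the present model.
\begin{itemize}
\item[(F1)] \emph{Le Cam's expansion and third lemma} \citep[Lemma~25.14 and Example~6.7]{vdV}. The score $u$ of a differentiable path starting at $F$ is centered and square integrable, and under $F$,
\[
nF_n\log(p_{1/\sqrt n}/p_0)=\sqrt nF_nu-\tfrac12Fu^2+o_P(1).
\]
If $W_n=\sqrt nF_n\varphi+o_P(1)$ under $F$, with $\varphi$ centered and square integrable, then $W_n\toD\Normal(F[\varphi u],F[\varphi\varphi^T])$ under $p_{1/\sqrt n}$.
\item[(F2)] \emph{Donsker classes} \citep[Section~2.1.2 and Lemma~2.10.14]{vdVW}. If $\delta_n\to0$, then $\sqrt n(F_n-F)(\varphi-\varphi')=o_P(1)$ uniformly over pairs in a Donsker class with $F(\varphi-\varphi')^2\le\delta_n$. If the means $F\varphi$ are bounded, then also $(F_n-F)\varphi^2=o_P(1)$ uniformly over the class.
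\end{itemize}

\subsection{Censoring: a parametric MLE}

\begin{lemma}\label{lem:mle}
Under (A1)--(A3), we have $Fg=0$, $J=V$, and
\[
\sqrt n(\hat\theta-\theta_0)=V^{-1}Z_n+o_P(1),\qquad\text{where } Z_n=\sqrt nF_ng .
\]
\end{lemma}

\begin{proof}
Collapse $\Sr$ to a single point of unit measure. Then $e^{\ell_\theta}$ is a probability density, and the censored observations have density $e^{\ell_{\theta_0}}$. For $h=(a,v)$, the path $t\mapsto e^{\ell_{\theta_0+th}}$ is differentiable. Indeed, on $\Cr$ it is a background path times the factor $1-ta/(1-\lambda_0)$, and at the point $\Sr$ it is a positive differentiable function of $t$. Its score is $h^Tg$, so (F1) gives $Fg=0$ and
\begin{equation}\label{eq:lan}
L_n(h):=nF_n(\ell_{\theta_0+h/\sqrt n}-\ell_{\theta_0})=h^TZ_n-\tfrac12h^TVh+o_P(1).
\end{equation}
By (A2) and (F2), uniformly over any balls shrinking to $\theta_0$,
\begin{equation}\label{eq:lin}
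\sqrt nF_ng_\theta=Z_n+\sqrt nFg_\theta+o_P(1)=Z_n-\{J+o(1)\}\sqrt n(\theta-\theta_0)+o_P(1).
\end{equation}
By (A3) we may take $\theta=\hat\theta$, where the left side vanishes with probability tending to one. Since $Z_n=O_P(1)$, this gives $\sqrt n(\hat\theta-\theta_0)=J^{-1}Z_n+o_P(1)$.

To identify $J$, fix vectors $x$ and $y$. By \eqref{eq:lin}, the derivative of $r\mapsto L_n(x+ry)$ is $y^T\{Z_n-J(x+ry)\}+o_P(1)$, uniformly in $|r|\le1$. The mean value theorem, applied to the remainder, gives
\[
L_n(x+y)-L_n(x-y)=2y^T(Z_n-Jx)+o_P(1).
\]
By \eqref{eq:lan}, the same holds with $V$ in place of $J$. Hence $J=V$.
\end{proof}

\subsection{Signal injection: efficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We check Definition~\ref{def:eff} for $\psi=V^{-1}g$.

(i) Let $w\ge0$ be a function in $L_2(F)$ that vanishes on $\Cr$, and put
\begin{equation}\label{eq:inject}
p_t=\frac{f+t\,wf}{1+t\,Fw},\qquad t\ge0 .
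\end{equation}
The added mass lies in $\Sr$, so $p_t$ is in the model, with $\gamma_t=\gamma_0$ and $1-\lambda_t=(1-\lambda_0)/(1+tFw)$. Since $0\le(\sqrt{1+tw}-1)/t\le w/2$, dominated convergence shows that this path is differentiable with score $w-Fw$.

Now fix $h=(a,v)$, and let $u_v$ be the score of the background path in direction $v$. On $\Cr$ we have $h^Tg=u_v-a/(1-\lambda_0)$. So $w=h^Tg-u_v+a/(1-\lambda_0)$ vanishes on $\Cr$, as do its positive and negative parts $w^\pm$. Since $g$ and $u_v$ are centered,
\begin{equation}\label{eq:three}
\boxed{\,h^Tg=u_v+(w^+-Fw^+)-(w^--Fw^-).\,}
\end{equation}
This is a combination of three scores, and every coordinate of $\psi$ has the form $h^Tg$.

(ii) Take any path in Definition~\ref{def:eff}, with score $u$ and $\theta_t=\theta_0+th+o(t)$. On $\Cr$ its log-density is $\ell_{\theta_t}$, so $u=h^Tg$ there. Thus $u-h^Tg$ is centered and supported in $\Sr$, where $g$ is constant. It follows that $F[g(u-h^Tg)]=0$, that is, $F[\psi u]=h$.

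(iii) By Lemma~\ref{lem:mle}, (F1) and (ii), $\sqrt n(\hat\theta-\theta_0)\toD\Normal(h,F[\psi\psi^T])$ under $p_{1/\sqrt n}$. Now subtract $\sqrt n(\theta_{1/\sqrt n}-\theta_0)$, which tends to $h$.
\end{proof}

\subsection{Validity of the test, and known background}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:mle} and Slutsky's lemma, it suffices to show that $\hat V\to V$ and, under (A4), that $\hat H\to-V$, in probability.

For a fixed vector $c$ and $\theta$ near $\theta_0$, the functions $c^Tg_\theta$ form a Donsker class with bounded means. So (F2), (A3) and continuity in $L_2(F)$ give $c^T\hat Vc\to c^TVc$.

Under (A4), let $D_\delta=\sup_{\|\theta-\theta_0\|<\delta}\|\nabla^2\ell_\theta-\nabla^2\ell_{\theta_0}\|$. Dominated convergence gives $F\nabla^2\ell_{\theta_0}=-J=-V$, and $FD_\delta\to0$ as $\delta\to0$. For each small $\delta$, we have $\|\hat H-F_n\nabla^2\ell_{\theta_0}\|\le F_nD_\delta$ with probability tending to one. The law of large numbers finishes the proof.
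\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For $K=0$, \eqref{eq:ell} is a Bernoulli log-likelihood with success probability $(1-\lambda)B(\Cr)$. It is maximized when this probability equals $F_n(\Cr)$, which gives $\hat\lambda$ in \eqref{eq:known} and (A3). The score $g_\lambda$ is a combination of $I_\Sr$ and $I_\Cr$ with coefficients that are smooth and nonzero near $\lambda_0$, and $\partial_\lambda g_\lambda=-g_\lambda^2$. This gives (A1), (A2) and (A4). Finally, once both regions contain an event, $\hat V=-\hat H=B(\Cr)^2/\{F_n(\Sr)F_n(\Cr)\}$, so $\sqrt n\,\hat\lambda/\hat\tau=T_n$.
\end{proof}

\section{Complements}

Neither of the following arguments is used in the proof of Theorem~\ref{thm:main}.

\subsection{Multiplicative perturbations of the signal}\label{app:paths}

\begin{proof}[Proof of Proposition~\ref{prop:paths}]
Properties (ii) and (iii) pass to any smaller collection of paths, so only (i) is at issue. The background scores $u_v$ are still available. Moving $\lambda$ gives the score $(s_0/f-1)/(1-\lambda_0)$, and perturbing the signal gives $\lambda_0s_0k/f$. Let $w$ be bounded and vanish outside $\{s_0\ge\epsilon f>0\}$ for some $\epsilon>0$. Then $k=(wf/s_0-Fw)/\lambda_0$ is bounded on $\{s_0>0\}$, satisfies $\int ks_0=0$, and gives
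\[
w-Fw=(Fw)(s_0/f-1)+\lambda_0s_0k/f .
\]
If $s_0>0$ on $\Sr$, such $w$ are dense among the functions in $L_2(F)$ that vanish on $\Cr$. So \eqref{eq:three} again gives (i).

For the failure, take a known background and a signal whose zero set $\Cr'\supset\Cr$ has $B(\Cr')>B(\Cr)$. The estimator \eqref{eq:known} has asymptotic variance $(1-\lambda_0)\{1/B(\Cr)-1+\lambda_0\}$. Now apply the first part with control region $\Cr'$. It shows that the efficient variance for the restricted paths is the same expression with $B(\Cr')$, which is strictly smaller.
\end{proof}

\subsection{Series backgrounds}\label{app:series}

\begin{proof}[Proof of Proposition~\ref{prop:series}]
Use the smooth coordinates $\beta_k=(1-\lambda)\gamma_k$, $1\le k\le K+1$, with true value $\beta_0$. Let $\phi=(\phi_k)$ and $\Phi=\int_\Cr\phi$. Then
\[
\ell_\beta=I_\Sr\log(1-\beta^T\Phi)+I_\Cr\log(\beta^T\phi)
\]
is concave in $\beta$. We have $0\le\phi_k/\beta^T\phi\le1/\beta_k$ and $1-\beta_0^T\Phi=F(\Sr)>0$. So the first three derivatives of $\ell_\beta$ are uniformly bounded near $\beta_0$, and the background paths have the form $f(1+tu)$ with $u$ bounded. This gives (A1) and (A4). It also shows that $g_\theta$ is bounded and uniformly Lipschitz in $\theta$ on a ball, and such a class is Donsker \citep[Example~19.7]{vdV}.

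At $\beta_0$, the function $\beta\mapsto F(\ell_\beta-\ell_{\beta_0})$ has gradient $\Phi-\Phi=0$. Its Hessian is at most $-\int_\Cr\phi\phi^T/\beta_0^T\phi$, which is negative definite by linear independence. This completes (A2). It also shows that the function has a negative maximum on every small sphere around $\beta_0$. By the Lipschitz bound and the law of large numbers on a finite net, the same holds for $F_n(\ell_\beta-\ell_{\beta_0})$ with probability tending to one. On that event, concavity implies that a maximizer exists and that every maximizer lies inside the sphere. This proves (A3).
\end{proof}

\begin{thebibliography}{9}

\bibitem[Banerjee and Algeri(2026)]{BA}
A.~Banerjee and S.~Algeri. Compensator-based inference for signal detection under unknown background. arXiv:2605.20508, 2026.

\bibitem[Chakravarti et~al.(2024)]{CKBKW}
P.~Chakravarti, L.~Kania, O.~Behnke, M.~Kuusela and L.~Wasserman. Robust semiparametric signal detection in particle physics with classifiers decorrelated via optimal transport. arXiv:2409.06399, 2024. Numbering refers to the revised version.

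\bibitem[Hampel(1974)]{Hampel}
F.~R. Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393, 1974.

\bibitem[Nguyen and Matias(2012)]{NM}
V.~H. Nguyen and C.~Matias. On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. arXiv:1205.4097, 2012.

\bibitem[Sanathanan(1972)]{San}
L.~Sanathanan. Estimating the size of a multinomial population. \emph{Annals of Mathematical Statistics}, 43:142--152, 1972.

\bibitem[van~der Vaart(1989)]{vdV89}
A.~W. van~der Vaart. On the asymptotic information bound. \emph{Annals of Statistics}, 17:1487--1500, 1989.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

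\end{thebibliography}

\end{document}
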